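# Throughput Limits of Biased Packet Assignment in Multi-channel WLANs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a multi-channel WLAN, a node may assign each packet to a random channel and stay there until the packet is delivered. We determine how much is gained by letting the assignment probabilities depend on the node. We use a Markov model with $N$ nodes and $K$ channels, in which each of $n$ contenders in a channel is served at rate about $e^{-\beta n}$, as under 802.11 DCF with fixed backoff parameters. We study the largest $\lambda$ such that the system is stable whenever all arrival rates are below $\lambda$, as $N$ grows. Every node-independent assignment attains only $\Theta(e^{-\beta N})$. If nodes with empty queues stay silent, the optimum is $\Theta(e^{-\beta N/K})$, attained by a static partition. If they send dummy frames, the optimum is $\Theta(e^{-\beta N/2})$ with two channels, $N^{-2+o(1)}$ with three, and $\Theta(K/N)$ with four or more. Within this class of policies, four channels are thus necessary and sufficient for a non-vanishing max-min aggregate saturation throughput.**

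## I. Introduction

A channel with few contenders serves them better than a crowded one. Wang and Liu [1] called this *congestion diversity* and asked which channel switching policies exploit it best. They considered nonpreemptive policies, which switch only between packets. In a mean-field approximation with large backoff windows, they showed that equal occupancy of the channels is throughput optimal among *unbiased* policies, under which all nodes have the same channel distribution. They left biased policies open. They also warned that switching after each success can make nodes cluster in one channel, an effect their approximation does not capture.

We study biased policies in a model that retains this effect. We take the class of *packet assignment* policies, in which node $i$ draws a channel for each packet from its own distribution $q_i$. We fix the backoff parameters and let the number of nodes grow.

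The difficulty is that a crowded channel releases its nodes slowly, and so collects more of them. A static partition prevents this but leaves $N/K$ nodes in every channel. Since packet assignment never reacts to congestion, one might expect nothing better to be possible. The answer turns out to depend on the number of channels, and on whether a node with an empty queue is *silent* or is *padded* with dummy frames.

Our contributions are the following, for the guaranteed per-node rate defined in Section II.

- Every unbiased assignment, including the uniform one, is within a constant factor of using a single channel. With silent nodes, a static partition is optimal up to a constant factor.
- With padding, we construct biased policies that beat every static partition by an exponential factor when $K\ge3$. When $K\ge4$ they achieve a constant fraction of the total capacity.
- We prove that two channels allow no such gain, and that our three-channel policy is optimal up to a factor $N^{o(1)}$. The latter proof uses the Kelley–Meka theorem on three-term arithmetic progressions [2].

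| Best guaranteed rate per node | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| Unbiased, silent or padded | $\Theta(e^{-\beta N})$ | $\Theta(e^{-\beta N})$ | $\Theta(e^{-\beta N})$ |
| Biased, silent | $\Theta(e^{-\beta N/2})$ | $\Theta(e^{-\beta N/3})$ | $\Theta(e^{-\beta N/K})$ |
| Biased, padded | $\Theta(e^{-\beta N/2})$ | $N^{-2+o(1)}$ | $\Theta(K/N)$ |

The last row is also the best max-min saturation throughput.

Applying Bianchi's saturation analysis [3] to the current number of contenders is an established modeling method [4], [5]. The product form we start from is classical [6], as is padding with dummy packets [7]. The collapse of unbiased policies is an instance of condensation in zero-range processes [8], [9]; what is new here is the optimization over node-dependent routing. Multi-channel CSMA has been analyzed in collision-free models [10], [11], where crowding does not destroy a channel's throughput. Apart from [1], the closest work we know is that of Cohen and Leshem [12]. They compare a balanced static assignment with independent random channel choice in Aloha with attempt probability $K/N$, where the gain is a bounded factor. We know of no earlier packet assignment policy that avoids exponentially small max-min throughput with fixed backoff parameters.

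Section II presents the model, and Section III treats unbiased policies and silent nodes. Sections IV and V give the constructions and the upper bounds for padded systems. Section VI discusses the scope of the results. The longer proofs are in the appendices.

## II. System Model and Preliminaries

There are $N$ nodes, indexed by $\mathcal N$, and $K\ge2$ channels. Each node has an infinite buffer and contends in at most one channel at a time. Time is continuous, and we assume the following.

- **(A1)** Packets arrive at the nodes as independent Poisson processes of rates $\lambda_1,\dots,\lambda_N$.
- **(A2)** When $n$ nodes contend in a channel, each completes its frame at exponential rate $s(n)>0$.
- **(A3)** There are $\beta,\gamma>0$ such that $\sum_{n\ge1}|\log(s(n)e^{\beta n}/\gamma)|<\infty$.
- **(A4)** Whenever node $i$ starts a frame, it draws channel $k$ with probability $q_{ik}$, independently of everything else. It stays there until the frame is completed.

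*Remark 1:* Bianchi's rates satisfy **A3** for every initial window $W\ge2$ and finite maximum backoff stage $M$, with $e^{-\beta}=1-2/(2^MW+1)$. See Appendix A.

A *policy* is a stochastic matrix $q=(q_{ik})$. It is *unbiased* if its rows are equal, and *static* if its entries are $0$ or $1$. The *home* of node $i$ is a channel maximizing $q_{ik}$, with ties broken by the smallest index.

In the *silent* mode, a node contends only when its queue is non-empty. In the *padded* mode, it always contends, and each completion removes a packet if one is present.

*Definition 1:* A vector of arrival rates is *stable* if the queue lengths, started from zero, are bounded in probability. The *guaranteed rate* of $q$ is the supremum of the $\lambda$ such that every vector in $[0,\lambda]^N$ is stable. Its supremum over policies is denoted by $R^{\rm sil}_K(N)$ or $R^{\rm pad}_K(N)$, according to the mode.

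Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on $s$ and $K$. They never depend on $N$ or $q$. Norms are Euclidean, and $x^+=\max\{x,0\}$.

Suppose that the nodes of $A\subseteq\mathcal N$ always contend and the others are absent. The channels $\sigma=(\sigma_i)_{i\in A}$ then form an irreducible Markov chain on the product of the supports of the $q_i$. Let $n(\sigma)=(n_1,\dots,n_K)$ be the vector of channel loads, $\pi_A$ the stationary law, and $\theta_i(A)$ the completion rate of node $i$. We write $\theta_i=\theta_i(\mathcal N)$ for the saturation throughput. Define

$$w(\sigma)=e^{\beta|n(\sigma)|^2/2}\prod_{i\in A}q_{i\sigma_i},\qquad Z_A=\sum_\sigma w(\sigma).$$

These are the weights of a mean-field ferromagnetic Potts model whose external fields are chosen by the policy.

*Lemma 1:* $\pi_A(\sigma)=\Theta(w(\sigma)/Z_A)$ and $\theta_i(A)=\Theta(Z_{A\setminus i}/Z_A)$.

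*Proof:* The weights
$$\hat w(\sigma)=\prod_{i\in A}q_{i\sigma_i}\prod_k\prod_{j=1}^{n_k}\frac1{s(j)}$$
satisfy $\hat w(\sigma)s(n_{\sigma_i})=q_{i\sigma_i}\hat w(\sigma_{-i})$, where $\sigma_{-i}$ omits node $i$. Multiplying by $q_{il}$ gives detailed balance for the move of $i$ to channel $l$. Hence $\pi_A=\hat w/\hat Z_A$, where $\hat Z_A=\sum_\sigma\hat w(\sigma)$. Summing the same identity over $\sigma$ gives $\theta_i(A)=\hat Z_{A\setminus i}/\hat Z_A$. Finally, **A3** gives $\hat w(\sigma)=\Theta\big((e^{\beta/2}/\gamma)^{|A|}w(\sigma)\big)$. ∎

*Lemma 2:* (i) In the padded mode, the guaranteed rate equals $\min_i\theta_i$.

(ii) In the silent mode, it is at most $\max_{i\in A}\theta_i(A)$ for every non-empty $A$.

(iii) If each channel can be drawn by at most $m$ nodes, it is $\Omega(e^{-\beta m})$ in both modes.

*Proof:* (i) The completions of node $i$ are driven by an irreducible finite Markov chain independent of the arrivals. By Loynes' criterion [13], its queue is stable if $\lambda_i<\theta_i$ and unstable if $\lambda_i>\theta_i$.

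(ii) Give the nodes of $A$ a common arrival rate above $\max_{i\in A}\theta_i(A)$, and the others rate zero. While all queues in $A$ are non-empty, the channels follow the chain on $A$. In that chain, arrivals minus completions tend to $+\infty$ almost surely at every node. So, for large $B$, from any state with at least $B$ packets at each node of $A$, there is probability at least $1/2$ that these queues never empty and all diverge. Such a state is reached with positive probability.

(iii) Each queue is dominated by an $M/M/1$ queue with service rate $\min_{n\le m}s(n)=\Omega(e^{-\beta m})$. ∎

## III. Unbiased Policies and Silent Nodes

Both results of this section follow from the fact that nodes with a common home, when left by themselves, gather in a single channel.

*Theorem 1:* Assume **A1**–**A4**.

(i) Every unbiased policy has guaranteed rate $\Theta(e^{-\beta N})$ in both modes.

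(ii) $R_K^{\rm sil}(N)=\Theta(e^{-\beta N/K})$, and a balanced static policy attains this order.

*Proof:* The lower bounds follow from Lemma 2(iii). For the upper bounds, let
$$Y_m=\sum_{\sigma\in\{1,\dots,K\}^m}e^{\beta|n(\sigma)|^2/2}.$$
At most $K\binom mrK^r$ states have largest load $m-r$, and each has $|n|^2\le m(m-r)$. Thus
$$Y_m\le Ke^{\beta m^2/2}(1+Ke^{-\beta m/2})^m=O(e^{\beta m^2/2}).$$

Let $A$ consist of $m$ nodes with home $k$. For $i\in A$,
$$Z_A\ge e^{\beta m^2/2}\prod_{j\in A}q_{jk},\qquad Z_{A\setminus i}\le Y_{m-1}\prod_{j\in A\setminus i}q_{jk}.$$
Since $q_{ik}\ge1/K$, Lemma 1 gives $\theta_i(A)=O(e^{-\beta m})$. For an unbiased policy we may take $A=\mathcal N$, and for any policy we may take $m\ge N/K$. Parts (i) and (ii) of Lemma 2 complete the proof. ∎

## IV. Padded Systems: Constructions

### A. A policy that favors no load vector

Let $N_0$ be a positive multiple of $3$, and let $\Delta_0=\{y\in\mathbb R_+^3:\sum_ky_k=N_0\}$. We place $N_0$ *base nodes* evenly on the boundary of this triangle. Their positions $\alpha_i$ are
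$$(t,N_0-t,0),\quad(0,t,N_0-t),\quad(N_0-t,0,t),\qquad t=\tfrac32,\tfrac92,\dots,N_0-\tfrac32 .$$
Under the policy $q_{ik}\propto e^{-\beta\alpha_{ik}}$, the weight $w(\sigma)$ is proportional to
$$w_0(\sigma)=\exp\Big(\beta|n(\sigma)|^2/2-\beta\sum_i\alpha_{i\sigma_i}\Big).$$

The idea is as follows. At load vector $y$, node $i$ spends most of its time in the channel maximizing $y_k-\alpha_{ik}$. With the positions above, about $y_k$ nodes select channel $k$ in this way, whatever $y$ is. Every load vector therefore reproduces itself, and the load wanders over the whole triangle. When it passes near $\alpha_i$, node $i$ can use an almost empty channel. The next two lemmas make this precise.

*Lemma 3:* There is a number $E=E(N_0)$ such that, uniformly for $y\in\Delta_0$, both
$$U(y)=\sum_i\max_k(y_k-\alpha_{ik})\quad\text{and}\quad V(y)=\frac1\beta\sum_i\log\sum_ke^{\beta(y_k-\alpha_{ik})}$$
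equal $|y|^2/2+E+O(1)$.

*Proof:* See Appendix B. ∎

*Lemma 4:* (i) The states with any given load vector have total $w_0$-weight $O(e^{\beta E})$.

(ii) Let $\alpha_{ik}=0$. There is a state $\sigma^i$ of weight $\Omega(e^{\beta E})$ in which node $i$ is in channel $k$ and $n_k=O(1)$.

*Proof:* For every $y$,
$$\frac1\beta\log w_0(\sigma)=\sum_j(y_{\sigma_j}-\alpha_{j\sigma_j})-\frac{|y|^2}2+\frac{|n(\sigma)-y|^2}2.\tag{1}$$
The states with $n(\sigma)=y$ thus have total weight at most $e^{\beta(V(y)-|y|^2/2)}$, which proves (i).

For (ii), take $y=\alpha_i$ and put each node $j$ in a channel $l$ maximizing $y_l-\alpha_{jl}$. All three channels tie for node $i$, so we put it in $k$. By (1) and Lemma 3, this state has weight
$$\exp\big(\beta E+\beta|n-\alpha_i|^2/2+O(1)\big).$$
This is $\Omega(e^{\beta E})$, and (i) forces $|n-\alpha_i|=O(1)$. ∎

### B. Three channels

*Theorem 2:* Under **A1**–**A4**, $R_3^{\rm pad}(N)=\Omega(N^{-2})$.

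*Proof:* We may assume that $N$ is large. Write $N=N_0+r$ with $r\in\{0,1,2\}$. Fix $r$ nodes in channel 1, and give the base nodes $q_{ik}\propto\exp(-\beta\alpha_{ik}-\beta r\mathbf 1_{k=1})$. The fixed nodes add $rn_1+r^2/2$ to $|n|^2/2$, so the weights are again proportional to $w_0$.

There are $O(N^2)$ load vectors. By Lemmas 1 and 4, each $\sigma^i$ therefore has probability $\Omega(N^{-2})$. In that state node $i$ is served at rate $\Omega(1)$. If $\alpha_{i1}=0$, so are the fixed nodes. Lemma 2(i) gives the result. ∎

### C. Four or more channels

The aggregate throughput above is of order $1/N$ because the load is seldom near the boundary of the triangle. With a fourth channel, three extra nodes suffice to hold it there for a constant fraction of the time.

*Theorem 3:* Under **A1**–**A4**, for $N\ge K\ge4$,
$$R_K^{\rm pad}(N)=\Theta(K/N),$$
with constants depending only on $s$.

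*Proof:* The upper bound follows from $\sum_i\theta_i\le K\sup_n ns(n)$.

For the lower bound, first let $K=4$ and let $N=N_0+3+r$ be large, with $r\in\{0,1,2\}$. The policy is as follows.

- The base nodes use channels $1,2,3$, with $q_{ik}\propto e^{-\beta\alpha_{ik}}$.
- For $k=1,2,3$, *helper* $k$ draws channel $k$ with probability $1/(N+1)$, and channel 4 otherwise.
- The remaining $r$ nodes are fixed in channel 4.

A state is a pair $(\sigma,J)$, where $\sigma$ is the state of the base nodes and $J$ is the set of helpers in channel 4. Let $n=n(\sigma)$. The state has weight proportional to $\Theta\big(w_0(\sigma)N^{|J|}\exp(\beta\sum_{k\notin J}n_k)\big)$. Since $n_1+n_2+n_3=N_0$, we may remove a common factor and write this as
$$\Theta\Big(w_0(\sigma)\prod_{k\in J}Ne^{-\beta n_k}\Big).$$

Sum the product over all load vectors. For $|J|\le2$ the sum is $N^{|J|}\,O(N^{2-|J|})$. For $|J|=3$ it is $O(N^5e^{-\beta N_0})$. By Lemma 4(i), the total weight is $O(N^2e^{\beta E})$.

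If $\alpha_{ik}=0$, the state $(\sigma^i,\{k\})$ has weight $\Omega(Ne^{\beta E})$, and hence probability $\Omega(1/N)$. In this state, node $i$, helper $k$ and the fixed nodes are all in channels of load $O(1)$. Every node thus has throughput $\Omega(1/N)$. After adjusting the constant, this holds for all $N\ge1$.

For general $K$, split the nodes into $\lfloor K/4\rfloor$ groups of size at most $9N/K$, and give each group four channels of its own. ∎

*Remark 2:* In single-channel Aloha, dummy packets can only hurt stability, which is the basis of the dominant-system method [7]. Theorems 1–3 show that, under packet assignment with $K\ge3$, they raise the best guaranteed rate by a factor exponential in $N$.

## V. Padded Systems: Upper Bounds

We now show that fewer channels do not suffice. The starting point is the Hubbard–Stratonovich transform, a standard tool for mean-field Potts models [14].

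Let $\Pi=\{y\in\mathbb R^K:\sum_ky_k=N\}$ and $\Delta=\Pi\cap\mathbb R_+^K$. Let $\kappa=\int_\Pi e^{-\beta|y-z|^2/2}dy$ for $z\in\Pi$; it depends on neither $z$ nor $N$. Define
$$\ell_i(y)=\sum_kq_{ik}e^{\beta y_k},\qquad p_{ik}(y)=\frac{q_{ik}e^{\beta y_k}}{\ell_i(y)},\qquad f(y)=\frac{e^{-\beta|y|^2/2}}{\kappa Z_{\mathcal N}}\prod_i\ell_i(y).$$

*Lemma 5:* Draw $\sigma$ with probability $w(\sigma)/Z_{\mathcal N}$, and then $y\in\Pi$ with density $\kappa^{-1}e^{-\beta|y-n(\sigma)|^2/2}$. Then $y$ has density $f\le1/\kappa$, and $P(\sigma_i=k\mid y)=p_{ik}(y)$. Moreover,
$$\theta_i=\Theta\Big(\int_\Delta\frac{f(y)}{\ell_i(y)}\,dy\Big).\tag{2}$$

*Proof:* The joint density is $(\kappa Z_{\mathcal N})^{-1}e^{-\beta|y|^2/2}\prod_iq_{i\sigma_i}e^{\beta y_{\sigma_i}}$. This gives the marginal and conditional laws, and $f\le1/\kappa$ because $f$ is a mixture of densities with this bound.

Expanding the product without node $i$ gives
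$$\frac{f(y)}{\ell_i(y)}=\frac{e^{-\beta/(2K)}}{\kappa Z_{\mathcal N}}\sum_{\sigma_{-i}}w(\sigma_{-i})\,e^{-\beta|y-z|^2/2},\qquad z=n(\sigma_{-i})+\tfrac1K\mathbf 1\in\Delta .$$
Each Gaussian has integral $\Theta(1)$ over $\Delta$, since $\Delta$ contains its own image under the homothety with center $z$ and ratio $1/N$. Lemma 1 now gives (2). ∎

*Theorem 4:* Under **A1**–**A4**, $R_2^{\rm pad}(N)=\Theta(e^{-\beta N/2})$, and a balanced static policy attains this order.

*Proof:* See Appendix C. ∎

*Theorem 5:* Under **A1**–**A4**, for $N\ge3$,
$$R_3^{\rm pad}(N)\le N^{-2}\exp\big(O((\log\log N)^{12})\big).$$
Together with Theorem 2, this gives $R_3^{\rm pad}(N)=N^{-2+o(1)}$.

*Proof:* See Appendix D. ∎

The proof of Theorem 5 shows that a good policy must resemble the one in Section IV-A. The points at which the nodes are served have to be spread evenly along the boundary of $\Delta$. This forces $\log f$ to be nearly constant on a region of area $\Omega(N^2)$, though with an error too large to conclude directly. We remove the error by turning arithmetic progressions of likely boundary points into almost equally likely interior points.

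## VI. Applicability

### A. Asymmetric channels

Suppose that channel $k$ has its own rate function, satisfying **A3** with a common $\beta$ and a constant $\gamma_k$. By Appendix A, this covers channels with different bandwidths and the same backoff parameters.

Lemma 1 then holds with $w$ computed from the policy $q'_{ik}\propto q_{ik}/\gamma_k$, because the normalizers $\sum_kq_{ik}/\gamma_k$ are $\Theta(1)$. The map $q\mapsto q'$ is a bijection that preserves unbiased and static policies. All five theorems therefore remain true for fixed $K$, with constants depending on the $K$ rate functions.

### B. Limitations

The results concern the Markov model **A1**–**A4**, which abstracts from the slot-level protocol. They do not contradict the large-window theorem of [1], since here the window is fixed and $N$ grows. For $W=32$ and $M=5$ we have $\beta\approx1/512$, so the regime requires many nodes or smaller windows. We have not optimized the constants.

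The upper bounds do not cover policies that consult timers, queue lengths or collision history, such as switching after collision [1].

The constructions need $N$, $\beta$ and a numbering of the nodes, and they use exponentially small probabilities. They give no useful delay guarantee. Indeed, in any padded system, at least half the nodes are at each instant in channels of load at least $N/(2K)$, where service is exponentially slow.

## VII. Conclusion

We determined the best guaranteed rate of packet assignment in a Markov model of a crowded multi-channel WLAN. The bounds match up to constants, except for a factor $N^{o(1)}$ in the padded three-channel case. Two questions remain: 1) whether that factor can be removed; 2) whether a biased policy with silent nodes can beat static partition by more than a constant factor if stability is required only at the vector $(\lambda,\dots,\lambda)$, rather than on all of $[0,\lambda]^N$.

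## Appendix A: Verification of A3 for DCF

With $n$ contenders, Bianchi's attempt probability [3] satisfies $\tau_n=1/\overline W(p_n)$, where $p_n=1-(1-\tau_n)^{n-1}$ and
$$\overline W(p)=\frac12\Big[1+W\Big((1-p)\sum_{j=0}^{M-1}(2p)^j+(2p)^M\Big)\Big].$$
The rate $s(n)$ is $\tau_n(1-\tau_n)^{n-1}$ divided by the mean slot length.

On $[0,1]$, the polynomial $\overline W$ lies between $(W+1)/2$ and $\overline W(1)=(2^MW+1)/2$. Put $\tau=1/\overline W(1)$ and $e^{-\beta}=1-\tau$. Then $\tau\le\tau_n<1$, so $1-p_n=O(e^{-\beta n})$, and hence $\tau_n-\tau=O(e^{-\beta n})$. A slot is a collision, of length $T_c$, with probability $1-O(ne^{-\beta n})$. Therefore
$$s(n)=\frac{\tau e^\beta}{T_c}\,e^{-\beta n}\big(1+O(ne^{-\beta n})\big),$$
which implies **A3**.

## Appendix B: Proof of Lemma 3

The contribution of node $i$ to $V-U$ lies between $0$ and
$$\frac1\beta\sum_{k<l}e^{-\beta|y_k-y_l-(\alpha_{ik}-\alpha_{il})|}.$$
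Along each side of the triangle, $\alpha_{ik}-\alpha_{il}$ runs through an arithmetic progression with step $\pm3$ or $\pm6$. Summing geometric series gives $V-U=O(1)$.

Let $\bar U$ be obtained from $U$ by replacing the sum along each side with $\frac13\int_0^{N_0}dt$. Each integrand is a maximum of three affine functions of $t$, with slopes $0,\pm1$. The midpoint rule is exact on every cell without a kink, so $U-\bar U=O(1)$.

For a given $y$, ties in the maximum occur at finitely many $t$. So $\bar U$ is differentiable, and $3\,\partial\bar U/\partial y_3$ is the total length of the parameters for which channel 3 attains the maximum. We compute this length for $y\in\Delta_0$.

On the side $\alpha=(t,N_0-t,0)$, the condition is $y_1-y_3\le t\le N_0+y_3-y_2$. Within $[0,N_0]$ this set has length
$$3y_3-(y_3-y_1)^+-(y_3-y_2)^+.$$
On the side $\alpha=(0,N_0-t,t)$, the conditions are $t\le y_3-y_1$ and $2t\le y_1+2y_3$. The first implies the second, so the length is $(y_3-y_1)^+$. By symmetry, the remaining side contributes $(y_3-y_2)^+$.

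The total is $3y_3$. The same holds for the other coordinates, so $\nabla\bar U(y)=y$ on $\Delta_0$. Hence $\bar U-|y|^2/2$ is a constant $E$ there. ∎

## Appendix C: Proof of Theorem 4

The lower bound is Lemma 2(iii). For the upper bound, write $y=(t,N-t)$ and $p_i=p_{i1}(y)$, and regard $f$ as a function of $t$.

By symmetry, we may assume that the set $A$ of nodes with $q_{i1}\ge1/2$ has size $m\ge N/2$. Let $j\in A$ minimize $q_{j1}$, so that $p_i\ge p_j>0$ for all $i\in A$. Define the following functions of $t$:
$$d=m-t,\qquad\omega=\frac{1+\log(1/p_j)}{2\beta},\qquad\delta=\sum_{i\in\mathcal N}p_i-t.$$
Since $1/\ell_j\le2p_je^{-\beta t}$, equation (2) gives $\theta_j=O(e^{-\beta m})$ once we show that
$$\int f(t)\,p_je^{\beta d}\,dt=O(1).\tag{3}$$
We split the integral into two parts.

*Case 1: $d-2\omega\le|\delta|+2$.* Here $p_je^{\beta d}=e^{1+\beta(d-2\omega)}=O(e^{\beta|\delta|})$. By Lemma 5, $\delta=\mathbb E[n_1-t\mid t]$, and $n_1-t$ is a centered Gaussian whose variance does not depend on $N$. Jensen's inequality gives $\mathbb Ee^{\beta|\delta|}=O(1)$. So this part of (3) is $O(1)$.

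*Case 2: $d-2\omega>|\delta|+2$.* From the definition of $f$,
$$\log\frac{f(m)}{f(t)}=\sum_i\log(1-p_i+p_ie^{2\beta d})-2\beta dt-\beta d^2.$$
By concavity of the logarithm, each summand is at least $2\beta dp_i$. For $i\in A$ we use a better bound. Since $\log(1/p)\le(1-p)(1+\log(1/p))$ for $0<p\le1$, the summand is at least
$$2\beta d-\log(1/p_i)\ge2\beta dp_i+2\beta(d-\omega)(1-p_i).$$
Also $\sum_{i\in A}(1-p_i)\ge m-(t+\delta)=d-\delta$, and $d>2\omega>0$. Therefore
$$\begin{aligned}\log\frac{f(m)}{f(t)}&\ge2\beta d\delta+2\beta(d-\omega)(d-\delta)-\beta d^2\\&=\beta(d^2-2d\omega+2\delta\omega)\\&\ge\beta d(d-2\omega-|\delta|)\ge2\beta d.\end{aligned}$$
As $f(m)\le1/\kappa$, the integrand of (3) is at most $e^{-\beta d}/\kappa$, with $d>0$. This part is also $O(1)$, and Lemma 2(i) completes the proof. ∎

## Appendix D: Proof of Theorem 5

We use two facts.

**(F1)** (Kelley and Meka [2, Theorem 1.2].) If $S\subseteq\{1,\dots,n\}$ has density at least $2^{-d}$, $d\ge1$, then at least $2^{-O(d^{12})}n^2$ triples $(x,x',x'')\in S^3$ satisfy $x+x'=2x''$.

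**(F2)** Let $G$ be continuous on a compact interval, and suppose that $2G(x)\le G(x-h)+G(x+h)+\eta$ whenever $h\ge0$ and $x\pm h$ lie in the interval. Then $G$ exceeds its larger endpoint value by at most $\eta$. To see this, let $x$ maximize $G$ and let $h$ be its distance to the nearer endpoint.

Fix a policy and put $\theta=\min_i\theta_i$. We may assume that $N$ is large and $\theta\ge N^{-2}$. Set
$$L=\log N,\qquad H=\beta^{-1}\log(3N^3),\qquad D(y)=-\beta^{-1}\log(\kappa f(y))\ge0.$$
Let $I_k$ be the set of nodes with home $k$. Statements made for channel 3 hold for the other channels by symmetry.

### Step 1: Basic estimates

The function $D(y)-|y|^2/2$ is concave on $\Pi$, so
$$0\le D(z)\le D(y)+\langle\nabla D(y),z-y\rangle+|z-y|^2/2.$$
Taking $z=y-\nabla D(y)$ gives $|\nabla D|^2\le2D$. Hence
$$D(z)\le D(y)+\sqrt{2D(y)}\,|z-y|+|z-y|^2/2.\tag{4}$$

For $r\ge0$ and $z=y+\frac r3(-1,-1,2)$, direct substitution gives
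$$D(z)=D(y)+ry_3+\frac{r^2}3-\frac1\beta\sum_i\log\big(1-p_{i3}(y)+p_{i3}(y)e^{\beta r}\big).$$
Since $D(z)\ge0$ and every logarithm is nonnegative,
$$\sum_{i\in I_3}\big(r+\beta^{-1}\log p_{i3}(y)\big)^+\le D(y)+ry_3+r^2/3.\tag{5}$$

Let $B_i=\{y\in\Delta:\ell_i(y)\le N^3\}$, with area $|B_i|$. The rest of $\Delta$ contributes at most $N^{-3}$ to the integral in (2), and $\ell_i\ge1$ on $\Delta$. Thus $\int_{B_i}f=\Omega(\theta)$. Let $z_i$ maximize $f$ on $B_i$. Then
$$f(z_i)=\Omega(\theta/|B_i|)=\Omega(N^{-4}),\qquad D(z_i)=O(L).\tag{6}$$
For $i\in I_3$ we have $q_{i3}\ge1/3$, and so
$$0\le y_3\le H\quad\text{and}\quad p_{i3}(y)\ge e^{-\beta H}\qquad\text{for }y\in B_i.\tag{7}$$

### Step 2: The points $z_i$ are evenly spread

For $i\in I_3$, let $t_i$ be the first coordinate of $z_i$. Put $\bar y(t)=(t,N-t,0)$. By (4), (6) and (7), $D(\bar y(t_i))=O(L^2)$. Moreover, $\ell_i(\bar y(t))\le N^3e^{\beta(|t-t_i|+H)}$, so
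$$\beta^{-1}\log p_{i3}(\bar y(t))\ge-|t-t_i|-2H.$$
Apply (5) at $\bar y(t)$, with $r+2H$ in place of $r$. If $t$ is one of the $t_j$, we obtain
$$\sum_{i\in I_3}T_{t,r}(t_i)\le\frac r3+O(L)\quad\text{for }r\ge L,\qquad\text{where }T_{t,r}(x)=\Big(1-\frac{|x-t|}r\Big)^+.\tag{8}$$
As a function of $t$, the left side is convex between consecutive $t_j$. It is nondecreasing before the first and nonincreasing after the last. So (8) holds for all real $t$.

Given an interval $J\subseteq[0,N]$, extend it by $2L$ at both ends to $[t^-,t^+]$. Let $r_j=2^{-j}(t^+-t^-)$, and let $j_0=O(L)$ be the last index with $r_j\ge L$. By induction on the number of terms, the function
$$\frac12\sum_{j=1}^{j_0}\big(T_{t^-+r_j,r_j}+T_{t^+-r_j,r_j}\big)$$
is the trapezoid of height 1 on $[t^-,t^+]$ with ramps of width $r_{j_0}<2L$. It therefore equals 1 on $J$. By (8), at most $|J|/3+O(L^2)$ of the $t_i$ lie in $J$.

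In particular, $|I_k|\le N/3+O(L^2)$ for each $k$. These three sizes sum to $N$, so $|I_3|\ge N/3-O(L^2)$. Applying the upper bound to the two intervals complementary to $J$ gives
$$\#\{i\in I_3:t_i\in J\}=|J|/3+O(L^2).\tag{9}$$
Every point of $\partial\Delta$ is thus within $O(L^2)$ of some $z_i$. By (4) and (6),
$$D(y)=O(L^4)\quad\text{whenever }y\text{ is within }O(L)\text{ of }\partial\Delta.\tag{10}$$

### Step 3: Separation of variables

For $i\in I_3$, write
$$\ell_i=q_{i3}e^{\beta y_3}(1+X_1+X_2),\qquad X_k=\frac{q_{ik}}{q_{i3}}e^{\beta(y_k-y_3)}.$$
On $\Pi$, the product $X_1X_2$ is a constant multiple of $e^{-3\beta y_3}$. At $z_i$, (7) gives $X_1,X_2\le e^{\beta H}$ and $y_3\le H$. So $X_1X_2\le e^{\beta(5H-3y_3)}$ everywhere on $\Pi$. This is at most $1/N$ when $y_3\ge2H$.

Define $\tilde D$ by replacing $1+X_1+X_2$ with $(1+X_1)(1+X_2)$ in the formula for $D$, and likewise for the nodes of $I_1$ and $I_2$. The constant $Z_{\mathcal N}$ is left unchanged. Each replacement multiplies $\ell_i$ by a factor between $1$ and $1+X_1X_2$. With $\Delta'=\{y\in\Pi:\min_ky_k\ge2H\}$, we get
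$$\tilde D\le D\ \text{ on }\Pi,\qquad D\le\tilde D+1/\beta\ \text{ on }\Delta'.\tag{11}$$

The function $\tilde D$ is a sum of three continuous functions of one variable, evaluated at $y_1-y_3$, $y_2-y_3$ and $y_1-y_2$. Indeed, on $\Pi$ this form is shared by each $\log(1+X_k)$, by affine functions, and by $|y|^2=\frac13\big(N^2+\sum_{k<l}(y_k-y_l)^2\big)$.

### Step 4: $\tilde D$ is small on a large region

In Steps 4 and 5, $X\preceq Y$ means $X\le Y+O(L^4)$, and $X\approx Y$ means $|X-Y|=O(L^4)$. Put $N'=N-6H$.

Suppose that the sorted coordinates of $y$ are $y_{\min}$, $y_{\min}+uN'$ and $y_{\min}+(u+v)N'$. The sum of $\tilde D$ over the six permutations of $y$ has the form
$$\Phi(u,v)=\varphi(u)+\varphi(v)+\varphi(u+v),$$
for a single continuous $\varphi$. The point $y$ lies in $\Delta'$ exactly when $2u+v\le1$, with equality on the boundary. By (10) and (11), for $u,v\ge0$,
$$\Phi(u,v)\succeq0\ \text{ if }2u+v\le1,\qquad\Phi(u,v)\approx0\ \text{ if }2u+v=1.\tag{12}$$

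Set $g(x)=\varphi(x)+\varphi(0)/2$ and $\psi(x)=\varphi(0)-\varphi(x)$. Taking $u=0$ in (12) shows that $g\succeq0$ on $[0,1]$. Taking $(u,v)=(\frac{1-x}2,x)$ gives
$$\psi(x)\approx g\big(\tfrac{1-x}2\big)+g\big(\tfrac{1+x}2\big)\succeq0\qquad(0\le x\le1).\tag{13}$$
Since $\psi(0)=0$, it follows that $g(\frac12)\approx0$.

Let $0\le h\le x$ and $x+h\le\frac14$. Applying (12) at $(x,\frac{1-x\pm h}2)$ gives
$$\psi(x)\preceq g\big(\tfrac{1-x\pm h}2\big)+g\big(\tfrac{1+x\pm h}2\big).$$
Add the inequalities for the two signs, and regroup the four terms using (13):
$$2\psi(x)\preceq\psi(x-h)+\psi(x+h).\tag{14}$$

Next, apply (12) at the boundary points $(\frac14,\frac12)$ and $(\frac18,\frac34)$:
$$\psi(\tfrac14)\approx g(\tfrac12)+g(\tfrac34)\preceq g(\tfrac34)+g(\tfrac78)\approx\psi(\tfrac18).$$
By (14), $2\psi(\frac18)\preceq\psi(\frac14)$. Together these give $\psi(\frac14)\preceq0$.

Now (14) and **F2** give $\psi\preceq0$ on $[0,\frac14]$. By (13), $\psi\approx0$ on $[0,\frac14]$ and $g\approx0$ on $[\frac38,\frac58]$. So $\Phi(u,v)=g(u)+g(u+v)-\psi(v)\approx0$ whenever $u$ and $u+v$ lie in $[\frac38,\frac58]$.

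On $\Delta'$, each of the six values of $\tilde D$ making up $\Phi$ is at least $-1/\beta$. With $Q=[\frac38N',\frac58N']$, we conclude that
$$\tilde D(y)\approx0\quad\text{if }y\in\Delta'\text{ and }y_1-y_3,\ y_2-y_3\in Q.\tag{15}$$

### Step 5: Two of the three summands are nearly linear

Use the coordinates $a=y_1-y_3$ and $b=N'-(y_2-y_3)$ on $\Pi$. Then $y_1-y_2=a+b-N'$, so Step 3 gives
$$\tilde D(a,b)=F_1(a)+F_2(b)+F_3(a+b)$$
with continuous $F_j$. Also $b-a=3(y_3-2H)$. Hence every point with $a,b\in Q$ and $a\le b$ lies in $\Delta'$, and has $\tilde D\approx0$ by (15).

Comparing the points $(a+h,b)$ and $(a,b+h)$ gives
$$F_1(a+h)-F_1(a)\approx F_2(b+h)-F_2(b)\tag{16}$$
whenever $a\le a+h\le b\le b+h$ all lie in $Q$.

Divide $Q$ into consecutive closed intervals $Q_1,Q_2,Q_3$ of equal length $\nu$. For $0\le h\le\nu$, let $\Lambda(h)$ be the increment of $F_2$ over the initial segment of $Q_3$ of length $h$. By (16), every increment of $F_1$ of length $h$ within $Q_1\cup Q_2$ is $\approx\Lambda(h)$. Using (16) again with $a=\min Q_1$, so is every increment of $F_2$ of length $h$ within $Q_2$.

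Thus $F_1$ and $F_2$ have second differences $O(L^4)$ on $Q_2$, and both increase by $\approx\Lambda(\nu)$ across it. Put $\xi=\Lambda(\nu)/\nu$. Applying **F2** to $\pm(F_j(x)-\xi x)$ shows that
$$F_j(x)-\xi x\ \text{ has oscillation }O(L^4)\text{ on }Q_2,\qquad j=1,2.\tag{17}$$

### Step 6: Counting likely points

Let $y\in\Delta$ with $y_3\le H$, and apply (5) with $r=2H$. By (7) and (10), $y$ belongs to $O(L^3)$ of the sets $B_i$ with $i\in I_3$. These sets lie in a strip of area $O(NL)$, so
$$\sum_{i\in I_3}|B_i|=O(NL^4).$$

By (9), $\Omega(N)$ nodes of $I_3$ have $|t_i-N/2|\le N/100$. At least half of them have $|B_i|=O(L^4)$. For these nodes, (6) gives
$$D(z_i)\le D_0+O(1),\qquad\text{where }D_0=\beta^{-1}\log(L^4/\theta)=O(L).$$

Round the $(a,b)$-coordinates of these $z_i$ to the grid $L^{-1}\mathbb Z^2$. By (4), this increases $D$ by $O(1)$. By (9), each grid point arises $O(L^2)$ times. Both coordinates equal $t_i+O(L)$. We therefore have $\Omega(N/L^2)$ distinct grid points with
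$$a,b\in Q_2,\qquad|b-a|=O(L),\qquad\tilde D(a,b)\le D_0+O(1).$$

Classify these points by the three numbers $b-a$, $\lfloor F_1(a)-\xi a\rfloor$ and $\lfloor F_2(b)-\xi b\rfloor$. By (17), there are $O(L^{10})$ classes. The largest has the form $\{(a,a+e):a\in S\}$, with $|e|=O(L)$ and $|S|=\Omega(N/L^{12})$.

The set $LS$ has density $\Omega(L^{-13})$ in $\{1,\dots,\lceil NL\rceil\}$. By **F1**, at least $N^2\exp(-O((\log L)^{12}))$ triples in $S^3$ satisfy $a+a'=2a''$. Only $O(NL^3)$ of them have $|a-a'|\le|e|$. By symmetry, half of the rest have $a'>a+|e|$.

For each such triple, the grid point $(a,a'+e)$ lies in $\Delta'$, and different triples give different points. Its coordinate sum equals that of $(a'',a''+e)$, so the $F_3$ terms cancel:
$$\tilde D(a,a'+e)-\tilde D(a'',a''+e)\le\xi(a+a'-2a'')+2=2.$$
By (11), $D\le D_0+O(1)$ at this point. By (4), $f=\Omega(\theta/L^4)$ on the grid cell centered there.

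These cells have disjoint interiors and area $\Omega(L^{-2})$ each. Since $f$ is a probability density,
$$1\ge N^2\exp\big(-O((\log L)^{12})\big)\cdot\Omega(\theta/L^6).$$
As $L=\log N$, this bound on $\theta$ and Lemma 2(i) prove the theorem. ∎
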